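# On the Time Needed to Reach Optimal Equilibria in Full-Duplex Aloha Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— We determine how many slots it takes to bring a full-duplex Aloha network of unknown topology within an expected factor $1-\varepsilon$ of its proportionally fair optimum. Fading is Rayleigh, mean gains are reciprocal but otherwise arbitrary, and terminals only observe whether their own packets are decoded. Let $\Delta$ bound the contention around each node pair, and let $\beta$ be the factor by which self-interference scales the decoding probability. For fixed $\beta$, small $\varepsilon$ and $\Delta\ge\varepsilon^{-4}$, the answer is $\Theta(\Delta/\varepsilon^2)$ if $1/2<\beta<1$, and $\Theta(\Delta/\varepsilon)$ if $\beta\le1/2$ or $\beta=1$, whatever the size of the network. The upper bounds need no messages between pairs, while the lower bounds hold for a central controller that sees every decoding outcome and sets every power. If the pairs follow the prescribed calibration, a nonlinear tariff then makes the resulting profile the unique Nash equilibrium.

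## I. INTRODUCTION

A node pair with in-band full-duplex (FD) radios can send two packets in one slot, but it then suffers self-interference (SI) and disturbs more of its neighbours. Munari, Douros and Mähönen [1] studied this tradeoff for two selfish pairs that choose between silence, half-duplex (HD) and FD under slotted Aloha. They showed that suitable prices support an equilibrium of maximum fair throughput, and that wrong prices can be very costly. Their prices are computed from a known topology. They left open the treatment of larger networks, and the design of algorithms that lead to the desired equilibrium.

This article addresses both questions for reciprocal networks of any size. Our benchmark is the proportionally fair optimum, which on the topology of [1] is the optimum considered there. The obstacle is information, since the right strategy for a pair depends on the harm it does to all other receivers. We first show that this harm, for any mixture of silence, HD and FD, is given exactly by the pair's *own* success probability in a two-slot experiment. We then find the time needed to reach the optimum, up to constant factors when the contention bound is large. Central coordination does not shorten it by more than a constant factor. The time is also not monotone in the quality of SI cancellation: useful but imperfect FD radios need a factor $1/\varepsilon$ longer than either HD radios or ideal FD radios.

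The separability of proportionally fair Aloha is known from Kar, Sarkar and Tassiulas [2] and, under Rayleigh fading, from Baccelli and Singh [3]. Their HD nodes learn their neighbourhood or the individual cross gains. Optimal access without messages was obtained for a single collision domain in [4], with carrier sensing on conflict graphs in [5], and as a limit for interdependent finite games in [6]. For Poisson networks with known parameters, pricing is treated in [7] and the choice between HD and FD in [8]. We know of no earlier matching time bounds for our problem. Among our tools, inverse probing powers come from FlashLinQ [9], and geometric sweeps are standard in neighbour counting [10]. The lower bounds use Assouad's method [11], and the gap between $1/\varepsilon$ and $1/\varepsilon^2$ parallels that between strongly convex and convex stochastic optimisation [12].

## II. SYSTEM MODEL AND PRELIMINARIES

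There are $n$ saturated pairs, and $\bar u$ denotes the mate of node $u$. As in [1], each pair acts as a single player. The mean gains satisfy $g_{uv}=g_{vu}\ge0$ and $g_{u\bar u}>0$, and node $u$ sends data with power $P_u\in(0,P]$. Rayleigh fading is independent over slots and over ordered couples of nodes. A packet is decoded if its signal to noise and interference ratio exceeds $\theta$. The noise power is $N$.

The decoding probability at $v$ is then a product. Noise contributes a factor $\varphi_v>0$, and each transmitter $u$ of another pair contributes

$$\iota_{uv}=\Big(1+\frac{\theta P_ug_{uv}}{P_{\bar v}\,g_{v\bar v}}\Big)^{-1}.$$

If $v$ is itself transmitting, residual SI contributes one more factor. At the data powers it equals $\beta\in[0,1]$ for every node, with $\beta=0$ describing HD radios.

A pair $(A,B)$ plays the actions $t_A$, $t_B$, $t_{fd}$ (only $A$ sends, only $B$ sends, both send) with probabilities $\pi=(\pi_1,\pi_2,\pi_3)$, and otherwise waits. Thus $\pi$ lies in $\Pi=\{\pi\ge0:|\pi|\le1\}$, where $|\cdot|$ is the $\ell_1$ norm. For each node $v$ outside the pair, put

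$$h_v=(1-\iota_{Av},\ 1-\iota_{Bv},\ 1-\iota_{Av}\iota_{Bv}),$$

and note that $\max(h_{v1},h_{v2})\le h_{v3}\le h_{v1}+h_{v2}$. Playing $\pi$ scales the throughput received by $v$ by $1-\pi\cdot h_v$. Define

$$G(\pi)=\prod_v(1-\pi\cdot h_v),\qquad D=(D_1,D_2,D_3)=\sum_vh_v .$$

We call $D_3$ the *contention* of the pair. It is a weighted count of its neighbours and is less than $2n$. The throughputs of the pair's own two links are proportional to

$$s_A=\pi_1+\beta\pi_3,\qquad s_B=\pi_2+\beta\pi_3 .$$

Let $\tau_v$ be the throughput received by $v$. The *fair throughput* is $\mathcal T=2n(\prod_v\tau_v)^{1/2n}$, and $\mathcal T^*$ is its maximum over all profiles of strategies. Put $H=s_As_BG$. Grouping the factors by the pair that controls them gives $\prod_v\tau_v=\prod_v\varphi_v\prod_iH_i(\pi^i)$. Let $\pi^*$ maximise $H$, and define the *loss* of a pair as $\mathcal L(\pi)=\ln(H(\pi^*)/H(\pi))$. Then

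$$\frac{\mathcal T}{\mathcal T^*}=\exp\Big(-\frac1{2n}\sum_i\mathcal L_i(\pi^i)\Big).\tag{1}$$

Both $\ln G$ and $\ln H$ are concave. On the topology of [1], symmetry therefore gives an optimum with a common strategy and $\pi_1=\pi_2$. There, $\mathcal T^*$ equals the maximum aggregate throughput $\mathcal T_a^*$ of [1].

Let $\Pi_\beta$ be the part of $\Pi$ with $\pi_3=0$ if $\beta\le1/2$, the part with $\min(\pi_1,\pi_2)=0$ if $\beta=1$, and all of $\Pi$ otherwise.

*Lemma 1:* The maximiser $\pi^*$ can be chosen in $\Pi_\beta$. It satisfies $\pi^*\cdot D\le2$ and $G(\pi^*)\ge e^{-2}$. Moreover, for all $\pi\in\Pi$,

$$\mathcal L(\pi)\ge\tfrac14\min(\rho,\rho^2),\qquad\text{where }\rho=\max_{X\in\{A,B\}}|s_X/s_X^*-1|.\tag{2}$$

*Proof:* Adding $t(-\beta,-\beta,1)$ to $\pi$ preserves $s_A$ and $s_B$. It changes $|\pi|$ by $t(1-2\beta)$, and $\pi\cdot h_v$ by $t(h_{v3}-\beta h_{v1}-\beta h_{v2})$. Both changes are nonpositive for $t=-\pi_3$ when $\beta\le1/2$, and for $t=\min(\pi_1,\pi_2)$ when $\beta=1$. This proves the first claim.

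Put $y_v=\pi^*\cdot h_v$. The derivative of $\ln H(t\pi^*)$ at $t=1$ is nonnegative, so $\sum_vy_v/(1-y_v)\le2$. The next two claims follow from $y\le-\ln(1-y)\le y/(1-y)$.

Finally, put $z_X=s_X/s_X^*$. Concavity of $\ln G$ and first-order optimality of $\pi^*$ give $\ln G(\pi)-\ln G(\pi^*)\le-\sum_X(z_X-1)$. Hence $\mathcal L(\pi)\ge\sum_X(z_X-1-\ln z_X)$. Each term is at least $\frac14\min(|z_X-1|,|z_X-1|^2)$. ∎

A *protocol* runs for a fixed number of slots, with any transmit powers, and then outputs a strategy for each pair. It knows all parameters except the gains between different pairs. Its only observations are whether each packet was decoded by the sender's mate. In particular, there is no overhearing and no energy measurement. We consider two kinds:

- In a *centralised* protocol, one randomised controller sees all outcomes and chooses all transmissions adaptively.
- In a *local* protocol, each pair follows a fixed random schedule, using private coins and a common clock. It computes its strategy from its own outcomes, and knows neither $n$ nor the gains and powers of other pairs.

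A protocol is *$\varepsilon$-optimal* on a class of networks if $\mathbb E\,\mathcal T\ge(1-\varepsilon)\mathcal T^*$ on each of them.

Fix a constant $K>0$ and define the *probing powers* $Q_v=K/(P_{\bar v}g_{v\bar v})$. With common power $P$, link length $r$ and path-loss exponent $\alpha$, as in [1], the choice $K=P^2r^{-\alpha}$ gives $Q_v=P$. Throughout, $\varepsilon$ is sufficiently small. This threshold, and the constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ and $\lesssim$, depend only on $\theta$, $\beta$, $NP/K$ and, where it appears, $\alpha$.

## III. REACHING THE OPTIMAL EQUILIBRIUM

The function $G$ describes losses at other receivers, which a pair does not observe. It can still be measured. Say that a pair performs a *handshake* if $B$ sends to $A$ in a first slot and $A$ sends to $B$ in a second. Let $E_1$ and $E_2$ be the events that these packets are decoded, and let $E_3=E_1\cap E_2$. Put

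$$\chi_1=e^{-\theta NP_A/K},\qquad\chi_2=e^{-\theta NP_B/K},\qquad\chi_3=\chi_1\chi_2 .$$

These numbers are known to the pair and are bounded away from zero.

*Theorem 1:* Let a pair perform a handshake while every other node independently draws an action from $\pi$. A node transmits in the first slot if it draws $t_A$ or $t_{fd}$, and in the second if it draws $t_B$ or $t_{fd}$. If all nodes use the probing powers, then $\mathbb P[E_3]=\chi_3\,G(\pi)$.

*Proof:* The mean useful power at $u\in\{A,B\}$ is $Q_{\bar u}g_{u\bar u}=K/P_u$, which gives the noise factors $\chi_1$ and $\chi_2$. An outside transmitter $v$ scales the decoding probability at $u$ by

$$(1+\theta Q_vg_{vu}P_u/K)^{-1}=\iota_{uv}.$$

Fading is independent in the two slots. Given the actions, $v$ therefore scales $\mathbb P[E_3]$ by $1$, $\iota_{Av}$, $\iota_{Bv}$ or $\iota_{Av}\iota_{Bv}$, according to whether it drew wait, $t_A$, $t_B$ or $t_{fd}$. These factors are independent, with means $1-\pi\cdot h_v$. ∎

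In this experiment the two slots stand in for the two ends of the pair, so the harm done by FD is measured without any FD reception. The experiment serves one pair at a time, however, and $G$ has to be learned on a continuum of strategies. The main result shows how quickly all pairs can do this together.

*Theorem 2:* Consider the networks, of any size, in which every pair has contention at most $\Delta$. Put

$$S=\begin{cases}\Delta/\varepsilon^2&\text{if }1/2<\beta<1,\\ \Delta/\varepsilon&\text{if }\beta\le1/2\text{ or }\beta=1.\end{cases}$$

(a) There is an $\varepsilon$-optimal local protocol that uses $O(S+\varepsilon^{-5})$ slots. It achieves $\mathbb E\,\mathcal L_i\le\varepsilon$ for every pair $i$.

(b) If $\Delta\ge\varepsilon^{-2}$, every $\varepsilon$-optimal centralised protocol uses $\Omega(S)$ slots.

For $\Delta\ge\varepsilon^{-4}$, the least number of slots is thus $\Theta(S)$ for both kinds of protocol.

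The two parts are proved in the subsections below. We first note what they mean for selfish players, whose utility is their own throughput minus a charge.

*Corollary 1:* Suppose that the pairs follow the protocol in (a), with outputs $\hat\pi^i$, and that pair $i$ is afterwards charged $3|\pi-\hat\pi^i|$ per slot for playing $\pi$. Then $(\hat\pi^i)$ is the unique Nash equilibrium. No charge is paid there, and its expected fair throughput is at least $(1-\varepsilon)\mathcal T^*$.

*Proof:* A pair's throughput is linear in $\pi$ with coefficients in $[0,2]$. Hence $\hat\pi^i$ is strictly dominant. ∎

Unlike the prices in [1], this charge is nonlinear in the access probabilities. Nonnegative prices per transmission would not do. For two pairs in the collision limit $\iota=0$, they always admit an equilibrium with one pair silent, and so with $\mathcal T=0$. Part (b), in turn, covers every combination of tariffs and learning rules driven by decoding outcomes, because a controller can simulate them.

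### A. A Local Protocol

Put $\delta=\varepsilon$ if $1/2<\beta<1$ and $\delta=\sqrt\varepsilon$ otherwise, so that $S=\Delta/\delta^2$. Let $\delta_R=\varepsilon$ for $R\le6\varepsilon^{-2}$, and $\delta_R=\delta$ for larger $R$. Let $\Pi^\flat$ consist of the points of $\Pi$ whose coordinates are each zero or at least $\varepsilon$. For a random variable $X$, write $\|X\|=(\mathbb E|X|^8)^{1/8}$.

*Lemma 2:* There is a local schedule of $O(S+\varepsilon^{-5})$ slots after which each pair holds a function $\hat G_0:\Pi^\flat\to[0,1]$ and numbers $\hat D_j\ge0$ such that, with $R_j=D_j+1/\varepsilon$ and $\hat R_j=\hat D_j+1/\varepsilon$,

$$\Big\|\sup_{\Pi^\flat}|\hat G_0-G|\Big\|\lesssim\varepsilon,\qquad\|\hat R_j/R_j-1\|\lesssim\delta_{R_j},\qquad\|R_j/\hat R_j\|\lesssim1 .$$

The schedule and its analysis are given in the Appendix. Both there and below we use an elementary bound. If $y_l\in[0,1]$, $0\le a_l,b_l\le e^{-y_l/2}$ and $|a_l-b_l|\le\lambda y_l$, then telescoping gives, with $Y=\sum_ly_l$,

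$$\Big|\prod_la_l-\prod_lb_l\Big|\le\lambda Ye^{-(Y-1)/2}\le2\lambda .\tag{3}$$

For $\pi\in\Pi$, obtain $\pi^\flat\in\Pi^\flat$ by setting the coordinates below $\varepsilon$ to zero. Each pair forms

$$\hat G(\pi)=\hat G_0(\pi^\flat)\,e^{-(\pi-\pi^\flat)\cdot\hat D},\qquad\hat H=s_As_B\,\hat G\,\mathbf 1\{\hat G\ge1/10\}.$$

It picks a point $\tilde\pi$ that attains at least $1-\varepsilon$ times the supremum of $\hat H$ over

$$\mathcal A=\{\pi\in\Pi_\beta:\ \pi_j\hat R_j\le5/\varepsilon\text{ for all }j\}.$$

Its output is $\hat\pi=(1-\varepsilon)\tilde\pi+\varepsilon\pi^\circ$, where $\pi^\circ=(1/\hat R_1,1/\hat R_2,0)$.

*Proof of Theorem 2(a):* We show that $\mathbb E\,\mathcal L(\hat\pi)\lesssim\varepsilon$. Rescaling $\varepsilon$ by a constant and applying Jensen's inequality to (1) then gives the claim.

*Accuracy of the estimate.* Put $y=\pi^\flat\cdot h_v$ and $z=(\pi-\pi^\flat)\cdot h_v\le3\varepsilon$. Then

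$$0\le(1-y)e^{-z}-(1-y-z)\le3\varepsilon(y+z).$$

By (3), $G(\pi)$ is within $6\varepsilon$ of $G(\pi^\flat)e^{-(\pi-\pi^\flat)\cdot D}$. Also, $|e^{-ab}-e^{-a}|\le2|b-1|$ for $a,b\ge0$. For $0\le x\le\varepsilon$ this gives

$$|e^{-x\hat D_j}-e^{-xD_j}|\le e\,|e^{-x\hat R_j}-e^{-xR_j}|\le2e\,|\hat R_j/R_j-1| .$$

Call $j$ *heavy* if $R_j>6\varepsilon^{-2}$. Define $\tilde G$ like $\hat G$, but with the true $D_j$ in each heavy coordinate. By Lemma 2, the quantities

$$\xi=\sup_\Pi|\tilde G-G|,\qquad\nu=\sum_j|\hat R_j/R_j-1|$$

satisfy $\|\xi\|\lesssim\varepsilon$ and $\|\nu\|\lesssim\delta$.

*The event $\xi+\nu\le1/100$.* Here $\pi^*\in\mathcal A$ by Lemma 1, and every point of $\mathcal A$ has its heavy coordinates below $\varepsilon$. On $\mathcal A$ we therefore have

$$\hat G=\tilde Ge^{-\mathcal E},\qquad\mathcal E(\pi)=\sum_{j\text{ heavy}}\pi_j(\hat D_j-D_j),$$

where $|\hat D_j-D_j|\le2\nu D_j$ for heavy $j$.

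Lemma 1 gives $|\mathcal E(\pi^*)|\le4\nu$, $\tilde G(\pi^*)\ge(1-8\xi)G(\pi^*)$ and $\hat G(\pi^*)>1/10$. Hence $\hat H(\tilde\pi)>0$, which means that $\hat G(\tilde\pi)\ge1/10$. This implies $\sum_{j\text{ heavy}}\tilde\pi_j\hat D_j\le\ln10$, and so $|\mathcal E(\tilde\pi)|\le5\nu$. It follows that $\tilde G(\tilde\pi)\ge1/11$ and $G(\tilde\pi)\ge(1-11\xi)\tilde G(\tilde\pi)$. From $\hat H(\tilde\pi)\ge(1-\varepsilon)\hat H(\pi^*)$ we now obtain

$$\mathcal L(\tilde\pi)\le O(\varepsilon+\xi)+|\mathcal E(\tilde\pi)-\mathcal E(\pi^*)|\le O(\varepsilon+\xi)+9\nu .\tag{4}$$

For $1/2<\beta<1$ the right side has mean $O(\varepsilon)$, as required.

For the other values of $\beta$, let $\rho$ be as in (2) for the point $\tilde\pi$. If $\beta\le1/2$, then $\pi=(s_A,s_B,0)$ on $\Pi_\beta$. If $\beta=1$, then $\pi_3=\min(s_A,s_B)$, $\pi_1=s_A-\pi_3$ and $\pi_2=s_B-\pi_3$ on $\Pi_\beta$. In both cases the coordinates of $\tilde\pi-\pi^*$ are at most $2\rho s_A^*$, $2\rho s_B^*$ and $\rho\pi_3^*$ in absolute value. Each of $s_A^*D_1$, $s_B^*D_2$ and $\pi_3^*D_3$ is at most $\pi^*\cdot D\le2$. Thus $|\mathcal E(\tilde\pi)-\mathcal E(\pi^*)|\le20\nu\rho$.

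Write $\mathcal L=\mathcal L(\tilde\pi)$. By (2), $\rho\le4\mathcal L+2\sqrt{\mathcal L}$, so the first inequality in (4) gives

$$\mathcal L\le O(\varepsilon+\xi)+0.8\,\mathcal L+40\nu\sqrt{\mathcal L}.$$

Hence $\mathcal L\lesssim\varepsilon+\xi+\nu^2$, which again has mean $O(\varepsilon)$.

Passing from $\tilde\pi$ to $\hat\pi$ adds at most $O(\varepsilon)$ to the loss. Indeed, $s_A$ and $s_B$ keep a fraction $1-\varepsilon$ of their values, $\ln G$ is concave and nonpositive, and $\ln G(\pi^\circ)\ge-2\pi^\circ\cdot D\ge-5$.

*The complementary event.* Its probability is $O(\delta^8)=O(\varepsilon^4)$. We always have $|\hat\pi|\le1-\varepsilon/2$ and $\hat\pi_j\hat R_j\le5/\varepsilon$, so

$$-\ln G(\hat\pi)\le\frac2\varepsilon\,\hat\pi\cdot D\le10\varepsilon^{-2}\sum_jR_j/\hat R_j .$$

Also $s_A(\hat\pi)\ge\varepsilon/\hat R_1$ and $s_A^*R_1\le2/\varepsilon$. Hence $\ln(s_A^*/s_A(\hat\pi))\le2\varepsilon^{-2}\hat R_1/R_1$, and likewise for $B$. Lemma 2 gives $\|\mathcal L(\hat\pi)\|\lesssim\varepsilon^{-2}$. By Hölder's inequality, this event contributes $O(\varepsilon^{-2}\varepsilon^{7/2})$ to the expected loss. ∎

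### B. On the Cost of Choosing the Duplex Mode

A pair's throughput is constant along the direction $(-\beta,-\beta,1)$, which trades HD for FD. This is the linear dependence behind the continuum of equilibria in [1]. In a dense network, the effect of the trade on the other pairs is governed by

$$\Gamma=\beta(D_1+D_2)-D_3 .$$

*Lemma 3:* Fix $1/2<\beta<1$ and $c>0$. There are $c',C>0$ with the following property. Suppose that $0<\delta\le1$, $d\ge C/\delta$, $cd\le D_j\le2d$ for all $j$, and $|\Gamma|\ge c\delta d$. Then every $\pi$ with $\mathcal L(\pi)\le c'\delta$ satisfies

$$\beta\pi_3>\min(\pi_1,\pi_2)\iff\Gamma>0 .$$

*Proof:* Constants here may depend on $c$. When $|\pi|=O(1/d)$, we have $\ln G(\pi)=-\pi\cdot D+O(1/d)$. In particular $H(\pi^*)\ge H(1/d,1/d,0)\gtrsim d^{-2}$. For every $\pi$ we also have $H(\pi)\le s_As_Be^{-cd(s_A+s_B)/2}$. Thus $\mathcal L(\pi)\le1$ forces $s_A,s_B=\Theta(1/d)$.

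For $-\pi_3\le t\le\min(\pi_1,\pi_2)/\beta$, the point $\pi'=\pi+t(-\beta,-\beta,1)$ is nonnegative, and $|\pi'|\le s_A+s_B$ because $\beta>1/2$. Hence $\pi'\in\Pi$ and

$$\mathcal L(\pi)\ge\ln H(\pi')-\ln H(\pi)=t\,\Gamma+O(1/d).$$

Now $\beta\pi_3+\min(\pi_1,\pi_2)=\min(s_A,s_B)$. If the stated equivalence fails, we can therefore take $t$ with the sign of $\Gamma$ and $|t|\ge\min(s_A,s_B)/2$. For large $C$ this gives $\mathcal L(\pi)\gtrsim\delta$. ∎

The lemma says when a pair in a dense network should favour FD. The numbers $D_j$ are the social costs of its three actions, and $\Gamma=0$ is the counterpart of the condition $c_{fd}=2\beta c_{hd}$ in [1]. A wrong choice of mode causes a loss that is linear in the imbalance $\delta$. It remains to show that the imbalance is slow to detect.

Consider networks indexed by $\sigma\in\{\pm1\}^M$, and let $\sigma^\ell$ be $\sigma$ with its $\ell$-th sign reversed. For a packet in a given slot, let $p$ and $p_\ell$ be its decoding probabilities under $\sigma$ and $\sigma^\ell$, and put $m_\ell=(p+p_\ell)/2$.

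*Lemma 4:* Suppose that for every $\sigma$ and every permitted choice of transmissions in a slot,

$$\sum_{\ell=1}^M\ \sum_{\text{packets}}\frac{(p-p_\ell)^2}{m_\ell(1-m_\ell)}\lesssim\delta^2,\tag{5}$$

where terms with $p=p_\ell$ count as zero. Let $\sigma$ be uniform. Then, for some constant $c>0$, a controller that uses at most $cM/\delta^2$ slots misjudges at least $M/4$ signs in expectation.

*Proof:* Let $\mathbb P_\sigma$ be the law of the controller's coins and observations over $T$ slots. Let $\mathbb M_{\sigma,\ell}=\mathbb M_{\sigma^\ell,\ell}$ be the law when each packet is instead decoded independently with probability $m_\ell$. Given the transmissions, the outcomes in a slot are independent under both laws. The relative entropy between Bernoulli laws with means $p$ and $m$ is at most $(p-m)^2/(m(1-m))$. The chain rule and (5) thus give

$$\sum_\ell\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb M_{\sigma,\ell})\lesssim T\delta^2 .$$

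Apply Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, together with the triangle and Jensen inequalities. The average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^\ell})$ over $\sigma$ and $\ell$ is then $O(\delta\sqrt{T/M})$, which is at most $1/2$ for small $c$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. ∎

*Proof of Theorem 2(b):* Let $C_1$ be a large constant. We now put $\delta=C_1\varepsilon$ and $h_0=2(1-\beta)$ if $1/2<\beta<1$, and otherwise $\delta=C_1\sqrt\varepsilon$ and $h_0=1/2$.

Take $n=\lfloor\Delta/2\rfloor$ pairs with unit direct gains and data powers $P$, and mark $M=\lfloor n/2\rfloor$ of them. Choose symmetric gains such that $1-\iota=h_0+\sigma_\ell\delta$ between a node of the $\ell$-th marked pair and any unmarked node. Between all other nodes of different pairs, let $1-\iota=h_0$. Every $D_j$ is $\Theta(n)$ and at most $\Delta$.

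*Condition (5) holds for arbitrary powers.* Write the decoding probability of a packet as $p=p_0e^{-I}$. Here $p_0\le1$ accounts for noise and SI, and $I$ has one term $\ln(1+\theta gx)$ for each outside transmitter, with $g$ the cross gain and $x$ the ratio of transmit powers. Let $I_\ell$ be the sum of the terms whose gain involves pair $\ell$, so that $\sum_\ell I_\ell\le2I$.

Reversing $\sigma_\ell$ changes those gains, and hence those terms, by factors $1+O(\delta)$. Thus $|p-p_\ell|\lesssim\delta I_\ell\,p\,e^{I/8}$. Since $m_\ell\ge p/2$ and $1-m_\ell\ge(1-e^{-I})/2$, the packet contributes to (5) at most a constant times

$$\delta^2\,\frac{I^2e^{-3I/4}}{1-e^{-I}}\lesssim\delta^2e^{-I/2}.$$

The packet with the $k$-th largest power meets at least $k-2$ outside transmitters of no smaller power, so it has $I\gtrsim k-2$. Summing over $k$ proves (5).

*A good strategy reveals the sign.* Suppose first that $1/2<\beta<1$. A node with $h_{v1}=h_{v2}=h$ contributes $h(h-h_0)$ to $\Gamma$. The $\ell$-th marked pair therefore has $\sigma_\ell\Gamma\gtrsim\delta n$. Guess $\sigma_\ell=1$ exactly when its output has $\beta\pi_3>\min(\pi_1,\pi_2)$. By Lemma 3 with $d=n$, a wrong guess entails a loss $\Omega(\delta)$.

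For the other values of $\beta$, symmetry and the proof of Lemma 1 give a maximiser $(s,s,0)$ if $\beta\le1/2$, and $(0,0,s)$ if $\beta=1$. On that ray $H=s^2\prod_v(1-s\omega_v)$, with $\omega_v=2h_{v1}$ or $\omega_v=h_{v3}$ respectively. By Lemma 1, $s=O(1/n)$, so the maximum on the ray is interior and

$$s=\frac{2\,(1+O(1/n))}{\sum_v\omega_v}.$$

For a marked pair, this value depends only on its own sign, and the two possible values differ by a relative amount $\Omega(\delta)$. Guess the sign whose value is nearer to the output's $s_A$. By (2), a wrong guess entails a loss $\Omega(\delta^2)$.

In both cases a wrong guess entails a loss $\Omega(C_1\varepsilon)$, with an implied constant independent of $C_1$. Let $W$ be the fraction of wrong guesses. If at most $cM/\delta^2$ slots are used, then $\mathbb EW\ge1/4$ by Lemma 4. By (1), for a constant $c''>0$ and small $\varepsilon$,

$$\mathbb E[\mathcal T/\mathcal T^*]\le\mathbb E\,e^{-c''C_1\varepsilon W}\le1-c''C_1\varepsilon/8 .$$

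For large $C_1$ this is below $1-\varepsilon$, so the protocol fails for some $\sigma$. Finally, $M/\delta^2=\Omega(S)$. ∎

These networks use general reciprocal gains. At fixed power, the slow case also arises in the geometry of [1]. A *ladder* consists of pairs $A_i=(z_ir,0)$, $B_i=(z_ir,r)$ in the plane, with common power $P$ and path-loss exponent $\alpha$.

*Theorem 3:* Let $\alpha\ge2$, $(1+\theta)/(1+2\theta)<\beta<1$ and $n\ge\varepsilon^{-2}$. A centralised protocol that transmits only at power $P$, and is $\varepsilon$-optimal on all ladders of $n$ pairs, uses $\Omega(n/\varepsilon^2)$ slots.

*Proof:* A pair at distance $\kappa r$ contributes to $\Gamma$ the amount

$$b(\kappa)=2[\beta(2-\iota_c-\iota_f)-1+\iota_c\iota_f],$$

where $\iota_c=(1+\theta\kappa^{-\alpha})^{-1}$ and $\iota_f=(1+\theta(1+\kappa^2)^{-\alpha/2})^{-1}$. The lower bound on $\beta$ says that $b(0)>0$, and $\alpha\ge2$ gives $b(\kappa)=b(0)+O(\kappa^2)$. Since $\beta<1$, $b$ tends to zero from below as $\kappa\to\infty$. So there is a $\kappa_0>0$ with $b(\kappa_0)<0<b'(\kappa_0)$.

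Choose $M$ such that $Mb(0)+(n-M)b(\kappa_0)=O(1)$. Both $M$ and $n-M$ are $\Theta(n)$. With $\delta=C_1\varepsilon$, place the $\ell$-th marked pair at $z=-\sigma_\ell\delta$ and the unmarked pairs at $z=\kappa_0$. Then shift pair $i$ by $i/n^2$, so that the positions are distinct. The $\ell$-th marked pair has

$$\Gamma=\sigma_\ell\,\delta\,(n-M)\,b'(\kappa_0)+O(1+n\delta^2).$$

All distances are $O(r)$, so every $\sqrt\iota$ is at most a constant $\varrho<1$. Hence $D_j=\Theta(n)$, and Lemma 3 applies.

To check (5), consider a slot with $k$ active pairs. Only their signs matter, and we may assume $k\ge2$. Up to a fixed factor of at most one, $\sqrt p$ is a product of between $k-1$ and $2k-2$ factors $\sqrt\iota$. At distance $xr$ such a factor is $\sqrt{x^\alpha/(x^\alpha+\theta)}$, which is Lipschitz in $x$ for $\alpha\ge2$. Thus $|\sqrt p-\sqrt{p_\ell}|\lesssim\delta k\varrho^k$.

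Moreover, $(p-p_\ell)^2\le4m_\ell(\sqrt p-\sqrt{p_\ell})^2$ and $1-m_\ell\ge1-\varrho^2$. The sum in (5) is therefore $O(\delta^2k^4\varrho^{2k})=O(\delta^2)$. The conclusion follows as in the last step of the previous proof. ∎

On ladders, the protocol of Theorem 2(a) with $K=P^2r^{-\alpha}$ uses only the power $P$. Theorem 3 is thus tight for $n\ge\varepsilon^{-3}$. For the threshold $\theta=4$ used in [1], it covers $5/9<\beta<1$.

## IV. CONCLUSIONS AND FUTURE WORK

In a reciprocal Rayleigh-fading network, each pair can learn a proportionally fair mixture of silence, HD and FD from its own decoding outcomes. For a large contention bound, it does so as fast as a central controller with the same kind of feedback, up to a constant. In the worst case, the choice between HD and FD dominates the time exactly when $1/2<\beta<1$.

We did not optimise the constants or the additive term $\varepsilon^{-5}$, and we assumed that the pairs comply during calibration. The optimal time at small contention, and calibration with strategic pairs, remain open.

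## APPENDIX I
### Proof of Lemma 2

The schedule consists of independent two-slot rounds at the probing powers. Fix the measuring pair $(A,B)$. By the proof of Theorem 1, an outside node $v$ that transmits in both slots scales $\mathbb P[E_j]$ by $1-h_{vj}$. A simultaneous handshake of another pair $(A',B')$ scales it by $1-q_j$, where

$$q_1=1-\iota_{AB'},\qquad q_2=1-\iota_{BA'},\qquad q_3=1-\iota_{AB'}\iota_{BA'}.$$

In each case

$$q_j\le h_{A'j}+h_{B'j}.\tag{6}$$

Suppose that an event has probability $aF$ in each of $T$ rounds, where $a$ is known, $F\le1$ and $aT\ge1$. Let $\hat F$ be its count divided by $aT$. A binomial variable of mean $\mu$ has eighth central moment $O(\mu+\mu^4)$. Hence

$$\|\hat F-F\|\lesssim F^{1/8}/\sqrt{aT}.\tag{7}$$

We apply this to the event that the measuring pair performs a handshake and $E_j$ occurs.

*1) A finite set of test points.* Divide $\Pi^\flat$ into $O(\log^3(1/\varepsilon))$ cells, on each of which every coordinate either vanishes or lies in an interval $[x,3x/2)$. Pick a point $x^*$ in each nonempty cell. For complex $z$ with $|z_j-x_j^*|\le x_j^*$,

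$$|1-z\cdot h_v|\le(1-x^*\cdot h_v)+x^*\cdot h_v=1,$$

so $|G(z)|\le1$. By Cauchy's estimates, each Taylor monomial of $G$ at $x^*$ of total degree $k$ is at most $2^{-k}$ in modulus on the cell. Truncating at degree $\lceil2\log_2(1/\varepsilon)\rceil$ in each variable gives an error $O(\varepsilon^2)$.

Thus $G$ is uniformly within $O(\varepsilon^2)$ of a space $V$ of piecewise polynomials on $\Pi^\flat$. This space does not depend on the network, and has dimension $m=O(\log^6(1/\varepsilon))$.

We use the classical Fekete construction. Fix a basis $f_1,\dots,f_m$ of $V$, and choose points $\pi^{(1)},\dots,\pi^{(m)}\in\Pi^\flat$ at which $|\det(f_k(\pi^{(l)}))|$ is at least half its supremum. By Cramer's rule, there are $L_l\in V$ with $|L_l|\le2$ and $f=\sum_lf(\pi^{(l)})L_l$ for all $f\in V$. Consequently

$$\sup_{\Pi^\flat}\Big|G-\sum_lG(\pi^{(l)})L_l\Big|\lesssim m\varepsilon^2\lesssim\varepsilon .\tag{8}$$

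*2) Measuring the test points.* The value $G(0)=1$ is known, so let $\pi=\pi^{(l)}\ne0$. In each round, every pair performs a handshake with probability $t=\varepsilon^2/m$. Otherwise its two nodes behave as the outside nodes of Theorem 1. Use the event $E_j$ with $j=1$ if only $\pi_1$ is nonzero, $j=2$ if only $\pi_2$ is nonzero, and $j=3$ otherwise. Given a handshake of the measuring pair,

$$\mathbb P[E_j]=\chi_j\prod_{(A',B')}\big[t(1-q_j)+(1-t)\gamma\big],\qquad\gamma=(1-\pi\cdot h_{A'})(1-\pi\cdot h_{B'}).$$

The choice of $j$ ensures $\pi\cdot h_v\ge\varepsilon h_{vj}$, so $1-\gamma\ge\varepsilon q_j/2$ by (6). Each bracket thus differs from $\gamma$ by at most $(2t/\varepsilon)(1-\gamma)$, and both are at most $e^{-(1-\gamma)/2}$. By (3), the product is within $4\varepsilon/m$ of $G(\pi)$.

With $\lceil m^3/\varepsilon^4\rceil$ rounds, (7) gives an estimate of $G(\pi)$ whose error has norm $O(\varepsilon/m)$. Insert these estimates into the sum in (8), and clip the result to $[0,1]$. This is $\hat G_0$, and the triangle inequality gives the first bound of the lemma. The number of rounds is $O(m^4\varepsilon^{-4})=O(\varepsilon^{-5})$.

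*3) Reducing $D$ to two sweeps.* We use two kinds of round, each with a parameter $x$:

- every pair performs a handshake with probability $x$, and is otherwise silent;
- with probability $x/3$ each, every pair performs a handshake, lets only $A$ transmit in both slots, or lets only $B$ do so, and is otherwise silent.

Given a handshake of the measuring pair, $\mathbb P[E_j]=\chi_jF(x)$ in both cases, where $F(x)=\prod(1-x\omega)$ has one factor for each other pair. The weights are $\omega=q_j$ in the first case and $\omega=(q_j+h_{A'j}+h_{B'j})/3$ in the second, so they lie in $[0,1]$. Call their sums $\Lambda_j$ and $\Lambda_j'$. By (6),

$$D_j=3\Lambda_j'-\Lambda_j,\qquad\Lambda_j\le D_j,\qquad D_j/3\le\Lambda_j'\le D_j .$$

The effect of simultaneous handshakes thus cancels. We put $\hat D_j=\max(3\hat\Lambda_j'-\hat\Lambda_j,\ \hat\Lambda_j')$, so that

$$|\hat D_j-D_j|\le3|\hat\Lambda_j'-\Lambda_j'|+|\hat\Lambda_j-\Lambda_j|,\qquad\hat D_j\ge\hat\Lambda_j' .$$

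Since $\delta_R$ is nondecreasing in $R$, it suffices to estimate each sum $\Lambda=\sum\omega\le\Delta$ by some $\hat\Lambda\ge0$ such that $R=\Lambda+1/\varepsilon$ and $\hat R=\hat\Lambda+1/\varepsilon$ satisfy

$$\|R/\hat R-1\|+\|\hat R/R-1\|\lesssim\delta_R .\tag{9}$$

*4) Analysis of a sweep.* Let $x_k=\varepsilon2^{-k}$ for $0\le k\le k_1$, where $k_1$ is the first index with $x_{k_1}\Delta\le1$. Put $M_k=\varepsilon^{-2}$ if $x_k\ge\varepsilon^3$, and $M_k=\delta^{-2}$ otherwise. Run $\lceil M_k/x_k\rceil$ rounds with $x=x_k$. This takes $O(\varepsilon^{-5}+\Delta/\delta^2)$ rounds in all. By (7), it yields independent estimates $\hat F_k\ge0$ with

$$\|\hat F_k-F(x_k)\|\lesssim e^{-x_k\Lambda/8}/\sqrt{M_k}.$$

Put $Z=\sum_kx_k\hat F_k$ and $\psi(\lambda)=\sum_kx_ke^{-x_k\lambda}$. Let $\hat\Lambda$ minimise $|\psi(\lambda)-Z|$ on $[0,\Delta]$.

For $\lambda\in[0,\Delta]$, write $R_\lambda=\lambda+1/\varepsilon$. Since $e^{-x_k\lambda}\le e\cdot e^{-x_kR_\lambda}$ and the $x_k$ are geometric, $\sum_kx_k^ae^{-cx_k\lambda}\lesssim R_\lambda^{-a}$ for fixed $a,c>0$. The first index with $x_k\lambda\le1$ has $x_k\ge1/(2R_\lambda)$. Therefore

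$$\psi(\lambda)\lesssim1/R_\lambda,\qquad-\psi'(\lambda)\gtrsim1/R_\lambda^2 .\tag{10}$$

For $x\le1/2$ we have $e^{-x(1+x)\Lambda}\le F(x)\le e^{-x\Lambda}$. The bias of $Z$ as an estimate of $\psi(\Lambda)$ is thus at most $\sum_kx_k^3\Lambda e^{-x_k\Lambda}\lesssim\varepsilon/R$. Adding the sampling errors gives

$$\|Z-\psi(\Lambda)\|\lesssim\varepsilon/R+\delta\min(\varepsilon^3,1/R)\lesssim\delta_R/R .$$

By (10), $|1/\hat R-1/R|\lesssim|\psi(\hat\Lambda)-\psi(\Lambda)|\le|Z-\psi(\Lambda)|$. This bounds the first term of (9).

For the second term, let $k_0$ be the first index with $x_{k_0}\Lambda\le1$. Let $J$ count the consecutive indices $k_0,k_0+1,\dots$, up to $k_1$, at which $\hat F_k<e^{-3}$. For $k\ge k_0$ we have $F(x_k)\ge e^{-2}$, so each such event has probability $O(M_k^{-4})$. Also $M_{k_0}\ge\delta_R^{-2}$, because $x_{k_0}\ge1/(2R)$. By independence, for a constant $C$,

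$$\mathbb P[J\ge j]\lesssim\delta_R^8\,(C\delta^8)^{j-1},\qquad j\ge1 .$$

We claim that $\hat R\lesssim2^JR$. If $k_0+J\le k_1$, then $Z\gtrsim2^{-J}/R$. Since $\psi(\hat\Lambda)\ge\min(Z,\psi(0))$ and $\psi(0)\ge1/R$, the claim follows from (10). Otherwise $k_0+J=k_1+1$, and $\hat R\le2/x_{k_1}\le2^{J+1}R$.

Hence $|\hat R/R-1|\lesssim|R/\hat R-1|$ when $J=0$, and $|\hat R/R-1|\lesssim2^J$ when $J\ge1$. For small $\varepsilon$, the tail bound gives $\mathbb E[2^{8J}\mathbf 1\{J\ge1\}]\lesssim\delta_R^8$. This proves (9), and with it the lemma. ∎
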